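# THE ATTAINABLE ACCURACY OF DERIVATIVE-FREE OPTIMIZATION WITH APPROXIMATE FUNCTION VALUE CACHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asynchronous generating set search (GSS) software of Griffin, Kolda, and Lewis reuses a stored function value whenever a trial point is within a tolerance $\xi$ of a stored point in the maximum norm. We determine how much accuracy such a cache leaves available. Consider objectives with $M$-Lipschitz gradient on $[0,1]^n$, and let $\xi\le 1/(320\sqrt n)$. Up to absolute constants, the best first-order stationarity that a deterministic method can guarantee is $M\xi\sqrt{n/\log(2n)}$. The lower bound allows any finite number of evaluations and holds for strongly convex objectives with condition number at most 3. It follows from a lower bound for general linear constraints and any comparison norm. The upper bound uses $O(n^2)$ evaluations per iteration. In the same setting, the optimal order is $M\xi\sqrt n$ for methods confined to a grid, and $M\xi$ if the cache uses the two-norm. A randomized method reaches $O(M\xi)$ with the maximum norm, with failure probability at most $e^{-n}$ per iteration. Finally, we give a convex quadratic problem in two variables on which an instance of cached GSS stops with stationarity of order $\sqrt\xi$ or worse.

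**Key words.** derivative-free optimization, generating set search, linear constraints, function value caching, lower bounds, smooth interpolation

**AMS subject classifications.** 90C56, 90C30, 65K05, 65Y20, 94A17

## 1. Introduction.

Generating set search (GSS) methods [11] minimize a function by comparing its values at trial points around the current iterate. Griffin, Kolda, and Lewis [8] developed an asynchronous parallel GSS method for linear constraints. Building on [12], they bound a measure of stationarity $\chi$ by a multiple of the step length [8, Theorem 3.10]. The step length tolerance $\Delta_{\rm tol}$ then controls the accuracy of the answer. The multiple involves the reciprocal of the cosine measure of the search directions. For the coordinate directions this factor is $\sqrt n$, and it can be made constant by using enough directions.

Because evaluations are expensive, the implementation keeps a cache with approximate look-ups [8, §4.2]. A trial point that is within $\xi$ of a stored point in every scaled coordinate receives the stored value. The default is $\xi=\Delta_{\rm tol}/2$. The maximum norm was preferred to the two-norm of Lewis, Shepherd, and Torczon [14] in order to speed up the look-ups. The convergence theory covers only $\xi=0$, but it is suggested in [8, §4.3] that the effect of such modifications is comparable to the accuracy that the user requests.

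Our aim is to find the best guarantee that *any* deterministic method can give while this cache is in use. For the unit cube, objectives with $M$-Lipschitz gradient, and $\xi\le1/(320\sqrt n)$, we show that it is

$$\chi\;=\;\Theta\!\left(M\xi\sqrt{\frac{n}{\log(2n)}}\right).\tag{1.1}$$

With the default tolerance, a guarantee of the form $\chi\le KM\Delta_{\rm tol}$ therefore requires $K$ to grow almost like $\sqrt n$. Extra directions, extra processors, and interpolation models cannot prevent this. The logarithm is a real gain, which no method confined to a grid achieves.

The difficulty in the lower bound is that the number of evaluations is unrestricted. We know only that the evaluated points are separated in the maximum norm. There may be exponentially many of them, in any arrangement. We need a function that vanishes at all of them and has a large gradient at the output point, with no dimension-dependent loss in its smoothness. We obtain it by duality. If it did not exist, the dual certificates would define a random pair of evaluated points correlated with a Gaussian vector. Separation limits the entropy of one point of the pair given the other. An identity from estimation theory turns this limit into a vector field that violates the certificates.

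A minimum distance between evaluations is a classical feature of univariate search [16]. The adaptive direct search of Audet et al. [1] also excludes neighborhoods of earlier points, but it shrinks them to zero. Dodangeh, Vicente, and Zhang [5] study the optimal size and cosine measure of a positive spanning set, and Berahas et al. [4] analyze particular gradient estimates under noise. Recent lower bounds for exact function values [10, 17] count evaluations and give no obstruction when the budget is unlimited. We know of no earlier bound of the form (1.1). The ideas that our proofs borrow are credited where they are used.

As in [8], the problem is

$$\text{minimize } f(x)\quad\text{subject to}\quad c_L\le A_Ix\le c_U,\quad A_Ex=b.\tag{1.2}$$

We define the model in §2 and prove the lower bound for (1.2) in §3. In §4 we give a method that attains it on the cube. Grids, the two-norm, randomization, and the behavior of GSS itself are treated in §5. Open questions are collected in §6.

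## 2. Derivative-free methods with approximate look-ups.

**2.1. Notation.** The feasible region of (1.2) is $\Omega$, which we assume is nonempty and bounded. The two-norm is $\|\cdot\|$, the coordinate vectors are $e_i$, and logarithms are natural. The class $\mathcal F_M$ consists of the differentiable functions on the whole space whose gradients are $M$-Lipschitz. The measure of stationarity, taken from [8], is

$$\chi_f(x)=\max\{-\nabla f(x)^Tw \;:\; x+w\in\Omega,\ \|w\|\le1\}.$$

**2.2. The cache.** Fix a *comparison norm* $\|\cdot\|_c$ and a tolerance $\xi>0$. The cache starts empty. When a point $y\in\Omega$ is requested, one of two things happens.

1. If a stored point $y'$ satisfies $\|y-y'\|_c\le\xi$, then $f(y')$ is returned. A fixed deterministic rule chooses among several such points.
2. Otherwise $y$ is stored and $f(y)$ is returned.

In a parallel run, a point counts as stored as soon as its evaluation begins. The stored points are therefore *$\xi$-separated*: their pairwise distances in $\|\cdot\|_c$ exceed $\xi$. After the variables are scaled, the comparison in [8] is the case $\|\cdot\|_c=\|\cdot\|_\infty$.

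**2.3. Methods and their accuracy.** A *deterministic method* knows $\Omega$, $M$, $\xi$, and the comparison norm. On each $f\in\mathcal F_M$ it makes finitely many requests, each determined by the earlier answers, and then returns a point $\hat x\in\Omega$. An asynchronous method becomes deterministic once its schedule is fixed. Our lower bounds thus apply to every guarantee that holds for all schedules.

The *attainable accuracy* is

$$R_c(\Omega)=\inf_{\text{deterministic methods}}\ \sup_{f\in\mathcal F_M}\chi_f(\hat x).$$

We write $R_\infty$ and $R_2$ when the comparison norm is the maximum norm and the two-norm, respectively.

## 3. A lower bound for deterministic methods.

We first show that a smooth function with a large gradient can vanish on any finite separated set (Theorem 3.5). The lower bound then follows (Theorem 3.6).

**3.1. Two results from the literature.** The first is the extension theorem of Wells, in the form stated in [2, Theorem 3.4].

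**Theorem 3.1** ([20, 2]). *Let $X\subset\mathbb R^d$, $a:X\to\mathbb R$, $g:X\to\mathbb R^d$, and $\Lambda>0$. Suppose that for all $x,y\in X$,*

$$a(y)\le a(x)+\tfrac12(g(x)+g(y))^T(y-x)+\tfrac{\Lambda}{4}\|x-y\|^2-\tfrac1{4\Lambda}\|g(x)-g(y)\|^2 .$$

*Then some $F\in\mathcal F_\Lambda$ satisfies $F=a$ and $\nabla F=g$ on $X$.*

The second relates mutual information $I$ to mean square estimation error. We write $H$ for Shannon entropy.

**Theorem 3.2** ([9]). *Let $Z$ be a random vector in $\mathbb R^d$ with $\mathbb E\|Z\|^2<\infty$. Let $W$ be an independent standard Gaussian vector, and put $Y_t=\sqrt t\,Z+W$. Then for $T\ge0$,*

$$I(Z;Y_T)=\frac12\int_0^T\mathbb E\,\|Z-\mathbb E[Z\mid Y_t]\|^2\,dt .$$

**3.2. Separated sets and Gaussian sums.** For a norm $\|\cdot\|_c$ on $\mathbb R^d$ and a standard Gaussian vector $Z$, define

$$\ell=\mathbb E\|Z\|_c.$$

The next lemma is the usual argument for the dual Sudakov inequality; see [13, §3.3].

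**Lemma 3.3.** *Let $X\subset\mathbb R^d$ be finite and $\xi$-separated in $\|\cdot\|_c$, and let $\sigma=\xi/(4\ell)$. Then distinct points of $X$ are at Euclidean distance at least $\sigma$, and*

$$\sum_{y\in X}e^{-\|x-y\|^2/(2\sigma^2)}\le2\quad\text{for all }x\in\mathbb R^d.$$

*Proof.* Let $\|u\|=1$. Conditioning on $u^TZ$ and applying Jensen's inequality gives $\ell\ge\sqrt{2/\pi}\,\|u\|_c$. This implies the first claim.

Let $K=\{v:\|v\|_c\le\xi/2\}$. Markov's inequality gives $\mathbb P(\sigma Z\in K)\ge1/2$. Since $K=-K$, every $a\in\mathbb R^d$ satisfies

$$\mathbb P(\sigma Z\in a+K)=e^{-\|a\|^2/(2\sigma^2)}\,\mathbb E\big[\mathbf 1_{\{\sigma Z\in K\}}\cosh(a^TZ/\sigma)\big]\ge\tfrac12e^{-\|a\|^2/(2\sigma^2)}.$$

The sets $y-x+K$ for $y\in X$ are disjoint, so their probabilities sum to at most 1. $\square$

**3.3. Hiding a gradient.** The following proposition is the main step. Dualizing a Lipschitz condition into weights on pairs is in the spirit of Ball [3]. Conditioning on a noisy Gaussian observation comes from Eldan [7], in the form given by El Alaoui and Montanari [6].

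**Proposition 3.4.** *Let $X\subset\mathbb R^d$ be finite and let $\sigma>0$. Suppose that distinct points of $X$ are at Euclidean distance at least $\sigma$, and that*

$$\sum_{y\in X}e^{-\|x-y\|^2/(2\sigma^2)}\le3\quad\text{for all }x\in X.\tag{3.1}$$

*Then for each $x_0\in X$ there is an $h\in\mathcal F_1$ with $h=0$ on $X$ and $\|\nabla h(x_0)\|\ge\sigma\sqrt d/160$.*

*Proof.* The substitution $h\mapsto\sigma^2h((\cdot-x_0)/\sigma)$ preserves $\mathcal F_1$, so we may assume that $\sigma=1$ and $x_0=0$. Put $u_{xy}=(y-x)/\|y-x\|$ for $x\ne y$, and $u_{xx}=0$. For a field $g:X\to\mathbb R^d$, define

$$Q_{xy}(g)=\|g(x)-g(y)\|^2+(u_{xy}^Tg(x))^2+(u_{xy}^Tg(y))^2,\qquad [g]=\max_{x\ne y}\frac{Q_{xy}(g)^{1/2}}{\|x-y\|}.$$

If $X=\{0\}$, a linear function proves the proposition, so we assume that $|X|\ge2$.

*Step 1: Reduction to a field.* Let $s=\sqrt d/40$. It is enough to find $g$ with $[g]\le1$ and $\|g(0)\|\ge s$. Indeed, such a field satisfies

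$$\tfrac12\big|(g(x)+g(y))^T(y-x)\big|+\tfrac1{16}\|g(x)-g(y)\|^2\le\Big(\tfrac1{\sqrt2}+\tfrac1{16}\Big)\|x-y\|^2\le\|x-y\|^2 .$$

Theorem 3.1 then applies with $a=0$ and $\Lambda=4$, and we take $h=F/4$.

Suppose that no such field exists. By homogeneity,

$$\|g(0)\|\le s\,[g]\quad\text{for every field }g.\tag{3.2}$$

*Step 2: Dual certificates.* For $x\ne y$, write $Q_{xy}(g)/\|x-y\|^2=\|T_{xy}g\|^2$ with $T_{xy}$ linear. Fix $z\in\mathbb R^d$. By (3.2) and the Hahn–Banach theorem, there are vectors $a_{xy}$ such that

$$z^Tg(0)=\sum_{x\ne y}a_{xy}^TT_{xy}g\ \text{ for all }g,\qquad \sum_{x\ne y}\|a_{xy}\|\le s\|z\|.$$

Choose a probability distribution $p_z$ on ordered pairs of distinct points with $\|a_{xy}\|\le s\|z\|\,p_z(x,y)$. The Cauchy–Schwarz inequality gives

$$|z^Tg(0)|\le s\|z\|\Big(\sum_{x\ne y}p_z(x,y)\frac{Q_{xy}(g)}{\|x-y\|^2}\Big)^{1/2}\quad\text{for every field }g.\tag{3.3}$$

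Since $Q_{xy}=Q_{yx}$, we may take $p_z$ to be symmetric. The pairs $(z,p)$ with $p$ a symmetric distribution satisfying (3.3) form a closed set, whose section at each $z$ is nonempty and compact. Taking the lexicographically least $p$ in each section makes $z\mapsto p_z$ Borel measurable.

*Step 3: A random pair with small conditional entropy.* Let $Z$ be standard Gaussian in $\mathbb R^d$. Given $Z$, draw $(U,V)\in X\times X$ with

$$\mathbb P\big((U,V)=(x,y)\mid Z\big)=\frac{p_Z(x,y)}{2\|x-y\|^2}\quad\text{for }x\ne y,$$

and assign the remaining probability to $(0,0)$. Distinct points are at distance at least 1, so this is a valid distribution, and

$$\mathbb P(U=0\mid Z)\ge\tfrac12,\qquad\mathbb E\|U-V\|^2=\tfrac12.\tag{3.4}$$

Exchanging $U$ and $V$ does not change the law of $(Z,U,V)$.

Compare the law of $V$ given $U=x$ with the distribution on $X$ proportional to $e^{-\|x-y\|^2/2}$. Relative entropy is nonnegative, so (3.1) and (3.4) give

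$$H(V\mid U)\le\tfrac12\mathbb E\|U-V\|^2+\log3<\tfrac32 .\tag{3.5}$$

*Step 4: A noisy observation.* Let $W$ be standard Gaussian and independent of $(Z,U,V)$. Define

$$Y_t=\sqrt t\,Z+W,\qquad A_t=\mathbb E[Z\mid U,Y_t],\qquad B_t=\mathbb E[Z\mid U,V,Y_t].$$

By orthogonality, $\mathbb E\|A_t-B_t\|^2=\mathbb E\|Z-A_t\|^2-\mathbb E\|Z-B_t\|^2$. Apply Theorem 3.2 conditionally on $U$, and again conditionally on $(U,V)$. The result is

$$\int_0^2\mathbb E\|A_t-B_t\|^2dt=2I(Z;Y_2\mid U)-2I(Z;Y_2\mid U,V)=2I(V;Y_2\mid U).$$

The second equality is the chain rule together with $I(V;Y_2\mid U,Z)=0$. The right side is at most $2H(V\mid U)<3$ by (3.5). We can therefore fix $t\in[1,2]$ such that, dropping the subscript $t$,

$$\mathbb E\|A-B\|^2\le3.\tag{3.6}$$

*Step 5: A field that violates the certificates.* Let $m(x,y)=\mathbb E[Z\mid U=x,\,Y=y]$, as given by Bayes' formula. Set $m(x,\cdot)=0$ if $\mathbb P(U=x)=0$. Then $A=m(U,Y)$. Consider the random field

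$$g(x)=Z-m(x,Y),\qquad x\in X,$$

which is a function of $(Z,W)$ alone.

Exchanging $U$ and $V$ in (3.6) gives $\mathbb E\|m(V,Y)-B\|^2\le3$. Hence $\mathbb E\|g(U)-g(V)\|^2\le12$.

Next let $u=u_{UV}$. Then $u^TB$ is the best mean square estimate of $u^TZ$ from $(U,V,Y)$. Comparing it with the estimate $u^TY/\sqrt t$ gives

$$\mathbb E\big(u^T(Z-B)\big)^2\le\mathbb E(u^TW)^2/t\le1.$$

By orthogonality and (3.6),

$$\mathbb E\big(u^Tg(U)\big)^2=\mathbb E\big(u^T(Z-B)\big)^2+\mathbb E\big(u^T(B-A)\big)^2\le4 .$$

The same bound holds for $g(V)$, so $\mathbb E\,Q_{UV}(g)\le20$. Conditioning on $(Z,W)$, we can rewrite this as

$$\mathbb E\sum_{x\ne y}p_Z(x,y)\frac{Q_{xy}(g)}{\|x-y\|^2}\le40 .$$

Inequality (3.3) holds for all fields, so it holds for each realization of $g$. Taking expectations and using the Cauchy–Schwarz inequality, we obtain

$$\mathbb E|Z^Tg(0)|\le s\sqrt{40d}=d/\sqrt{40}.\tag{3.7}$$

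On the other hand, $g(0)=Z-A$ on the event $U=0$, and $Z-A$ is orthogonal to $\mathbf 1_{\{U=0\}}A$. With (3.4), this gives

$$\mathbb E|Z^Tg(0)|\ge\mathbb E\big[\mathbf 1_{\{U=0\}}Z^T(Z-A)\big]=\mathbb E\big[\mathbf 1_{\{U=0\}}\|Z-m(0,Y)\|^2\big]\ge\tfrac12\mathbb E\|Z-m(0,Y)\|^2 .$$

Since $Z$ is standard Gaussian, every estimate of $Z$ from $Y$ has mean square error at least $d/(1+t)\ge d/3$. Thus $\mathbb E|Z^Tg(0)|\ge d/6$, which contradicts (3.7). $\square$

We now remove the requirement that the distinguished point belong to $X$.

**Theorem 3.5.** *There is an absolute constant $c_0\in(0,1/2]$ with the following property. Let $X\subset\mathbb R^d$ be finite and $\xi$-separated in a norm $\|\cdot\|_c$, and let $\hat x\in\mathbb R^d$. Then some $h\in\mathcal F_1$ satisfies*

$$h=0\text{ on }X,\qquad\|\nabla h(\hat x)\|=c_0\,\xi\sqrt d/\ell .$$

*Proof.* Take $\sigma$ from Lemma 3.3. If some $x_0\in X$ is within Euclidean distance $\sigma/320$ of $\hat x$, apply Proposition 3.4 at $x_0$. This gives

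$$\|\nabla h(\hat x)\|\ge\sigma\sqrt d/160-\sigma/320\ge\sigma\sqrt d/320.$$

Otherwise $X\cup\{\hat x\}$ satisfies the hypotheses of Proposition 3.4 with $\sigma/320$ in place of $\sigma$, and we obtain $\|\nabla h(\hat x)\|\ge\sigma\sqrt d/51200$. In either case, multiplying $h$ by a number in $(0,1]$ gives the claim with $c_0=1/204800$. $\square$

**3.4. Bounding stationarity from below.** The remaining step is the standard adversary argument of information-based complexity [19].

**Theorem 3.6.** *Let the affine hull of $\Omega$ be $\bar x+\mathcal N$, where $\mathcal N$ is a subspace of dimension $d\ge1$. Suppose that $\Omega$ contains the ball of radius $r\in(0,1]$ about $\bar x$ in this affine hull. Let $\ell=\mathbb E\|Z\|_c$ for $Z$ standard Gaussian in $\mathcal N$. For every deterministic method, there is an $(M/4)$-strongly convex $f\in\mathcal F_{3M/4}$ on which its output satisfies*

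$$\chi_f(\hat x)\ge\frac{Mr}{8}\min\Big\{r,\ \frac{c_0\,\xi\sqrt d}{\ell}\Big\}.$$

*Proof.* Run the method on $q(x)=\frac M4\|x-\bar x\|^2$. Let $X$ be the final set of stored points and $\hat x$ the output. Apply Theorem 3.5 in $\bar x+\mathcal N$, and extend $h$ to $\mathbb R^n$ by composing it with the orthogonal projection onto $\bar x+\mathcal N$.

The functions $f_\pm=q\pm\frac M4h$ have the required smoothness and convexity. They agree with $q$ on $X$. By induction on the requests, the method has the same run on all three functions. It remains to show that

$$\max_\pm\chi_{f_\pm}(\hat x)\ge\frac{Mr}8\min\{r,\|\nabla h(\hat x)\|\}.\tag{3.8}$$

Suppose first that $\|\hat x-\bar x\|\ge r/2$. The step $w$ of length $r/2$ from $\hat x$ toward $\bar x$ is feasible. The average of the two numbers $-\nabla f_\pm(\hat x)^Tw$ is $-\nabla q(\hat x)^Tw\ge Mr^2/8$.

Otherwise every step in $\mathcal N$ of length $r/2$ is feasible. Both gradients $\nabla f_\pm(\hat x)$ lie in $\mathcal N$, and one of them has norm at least $\frac M4\|\nabla h(\hat x)\|$. This proves (3.8). $\square$

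For the maximum norm, let $\mu\le1$ be the greatest length of the projection of a coordinate vector onto $\mathcal N$. Each coordinate of $Z$ has variance at most $\mu^2$, so the usual bound for Gaussian maxima gives

$$\ell\le\mu\sqrt{2\log(2n)}.\tag{3.9}$$

The factor $\sqrt d/\ell$ in Theorem 3.6 is therefore always at least $\sqrt{d/(2\log(2n))}$. If $\mathcal N$ is spread evenly over the coordinates, in the sense that $\mu=O(\sqrt{d/n})$, the factor is at least of order $\sqrt{n/\log(2n)}$ for every $d$. Equality constraints of this kind reduce the number of search directions without removing the dependence on $n$.

## 4. A method that attains the bound.

The method estimates gradients from small separated clusters of points. It places each cluster so that no request is ever answered from the cache.

**4.1. An assumption on the feasible region.** For $a>0$, let $\mathcal P(a)=\{v\in\mathbb R^n: v\ge0,\ \|v\|\le a\}$.

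**Assumption 4.1.** There is an $L\ge0$ such that, for each $x\in\Omega$, there are a point $z$ and a diagonal matrix $S$ with diagonal entries $\pm1$ satisfying $\|z-x\|\le L\xi$ and $z+\xi S\,\mathcal P(160)\subseteq\Omega$.

For $\Omega=[0,1]^n$ and $\xi\le1/320$, the assumption holds with $L=0$. Take $z=x$ and let each sign point toward the farther bound.

If $\Omega$ has diameter $D$ and contains an $n$-dimensional ball of radius $r\ge160\xi$ about $\bar x$, the assumption holds with $L=160D/r$. Take $z=x+(160\xi/r)(\bar x-x)$ and use convexity.

**4.2. Estimating the gradient.** A *stencil* is a finite set $\mathcal S\subset\mathcal P(31)$ that contains 0 and is 1-separated in the maximum norm. It has *accuracy* $\theta$ if, for every $\varphi\in\mathcal F_1$ with $\varphi(0)=0$, the values of $\varphi$ on $\mathcal S$ determine a vector $G$ with $\|G-\nabla\varphi(0)\|\le\theta$.

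Coordinate differences give accuracy $\sqrt n$. To improve on this, we probe blocks of about $\log n$ coordinates in many directions. The probes are not separated, so we attach each one to a different short integer vector.

**Lemma 4.2.** *There is a stencil with at most $n^2+n+1$ points and accuracy $1400\sqrt{n/\log(2n)}$.*

*Proof.* Let $k=\max\{1,\lfloor\log_5(n/2)\rfloor\}$. Then $n<2\cdot5^{k+1}$, so $\log(2n)\le5k$. Divide the coordinates into at most $2n/k$ nonempty blocks of size at most $k$. In each block choose a $\frac12$-net of the unit sphere with at most $5^k$ points. For $k=1$, use $\{\pm e_i\}$.

Let $\mathcal U$ consist of the nonzero vectors $w^+/2$ and $w^-/2$, where $w$ ranges over these nets and $w^\pm$ are its positive and negative parts. Then $|\mathcal U|\le n^2$. Assign to each $u\in\mathcal U$ a different vector $a(u)$ from the $n^2$ distinct vectors $2e_i+4e_j$. Put

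$$\mathcal S=\{0\}\cup\{2e_i:1\le i\le n\}\cup\{a(u)+u:u\in\mathcal U\}.$$

These points are obtained from distinct points of $2\mathbb Z^n$ by adding vectors in $[0,\frac12]^n$, so they are 1-separated. Their norms are at most $13/2$.

Let $G$ be the vector of least norm satisfying $|\varphi(v)-G^Tv|\le\|v\|^2/2$ for all $v\in\mathcal S$. It exists because $\nabla\varphi(0)$ satisfies these inequalities. The error $\omega=G-\nabla\varphi(0)$ obeys $|\omega^Tv|\le\|v\|^2$ on $\mathcal S$. In turn, we get

$$|\omega_i|\le2,\qquad|\omega^Ta(u)|\le12,\qquad|\omega^Tu|\le(13/2)^2+12\le55.$$

Thus $|\omega^Tw|\le220$ for each net point $w$, and the restriction of $\omega$ to any block has norm at most 440. It follows that

$$\|\omega\|\le440\sqrt{2n/k}\le1400\sqrt{n/\log(2n)}.\qquad\square$$

**4.3. Placing the stencils.** Algorithm 1 considers $n+1$ possible positions for the stencil at each iteration. All evaluations within an iteration can be done in parallel.

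> **Algorithm 1** Projected gradient steps with separated stencils
>
> **Require:** $x_0\in\Omega$, a stencil $\mathcal S$ of accuracy $\theta$, and $\tau=(\theta+L+160)\xi$
>
> **for** $k=0,1,\dots$ **do**
>
> 1. Take $z$ and $S$ from Assumption 4.1 at $x_k$. Set $z_0=z$ and $z_i=z+128\xi Se_i$ for $1\le i\le n$.
> 2. Call $i$ *free* if no stored point is within $\xi$ of $z_i+\xi S\,\mathcal P(31)$ in the maximum norm. Choose the least free $i$. If there is none, return $x_k$.
> 3. Request the points $z_i+\xi Sv$ for $v\in\mathcal S$. Compute the estimate $G$ for $\varphi(v)=(f(z_i+\xi Sv)-f(z_i))/(M\xi^2)$, and set $G_k=M\xi SG$.
> 4. Let $x_{k+1}$ be the Euclidean projection of $x_k-G_k/M$ onto $\Omega$.
> 5. If $\|x_{k+1}-x_k\|\le6\tau$, return $x_{k+1}$.
>
> **end for**

**Proposition 4.3.** *Suppose that Assumption 4.1 holds, $f\in\mathcal F_M$, and the cache uses the maximum norm. Then Algorithm 1 stops in Step 5 within $1+(f(x_0)-\min_\Omega f)/(12M\tau^2)$ iterations, and its output satisfies $\chi_f(\hat x)\le13M\tau$.*

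*Proof.* The requests in Step 3 are feasible and are all answered exactly. Since $\|z_i-x_k\|\le(L+128)\xi$, we have $\|G_k-\nabla f(x_k)\|\le M\tau$. With $s_k=x_{k+1}-x_k$, the projection satisfies

$$(G_k+Ms_k)^T(y-x_{k+1})\ge0\quad\text{for all }y\in\Omega.\tag{4.1}$$

Consequently,

$$\chi_f(x_{k+1})\le\|\nabla f(x_{k+1})-G_k-Ms_k\|\le M\tau+2M\|s_k\|.$$

This is at most $13M\tau$ when the algorithm stops in Step 5. When it continues past Step 5, taking $y=x_k$ in (4.1) gives

$$f(x_k)-f(x_{k+1})\ge\tfrac M2\|s_k\|^2-M\tau\|s_k\|>12M\tau^2 .\tag{4.2}$$

This bounds the number of iterations.

It remains to show that a free index always exists. Let $y\in\Omega$, and let $j$ be a completed iteration. By (4.1),

$$G_j^T(x_{j+1}-y)\le\tfrac M2\big(\|y-x_j\|^2-\|s_j\|^2-\|y-x_{j+1}\|^2\big).$$

Expanding $f(x_{j+1})$ and $f(y)$ about $x_j$, we obtain

$$\begin{aligned}f(x_{j+1})-f(y)&\le M\|y-x_j\|^2+M\tau\|y-x_{j+1}\|-\tfrac M2\|y-x_{j+1}\|^2\\&\le M\|y-x_j\|^2+\tfrac12M\tau^2.\end{aligned}\tag{4.3}$$

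Suppose that a point stored at iteration $j<k$ prevents some index from being free at iteration $k$. Then

$$\|x_k-x_j\|\le\sqrt n\,\xi+2(L+160)\xi\le3\sqrt n\,\tau .$$

Take $y=x_k$ in (4.3) and use (4.2). This gives $12(k-j-1)\le9n+\frac12$, and so $j\ge k-n$. Hence at most $n$ earlier iterations can interfere.

The points stored at one iteration lie within $31\xi$ of the position $z'$ chosen at that iteration. They can block index $i$ only if $\|z_i-z'\|_\infty\le63\xi$. The positions $z_0,\dots,z_n$ are $128\xi$ apart in the maximum norm, so each earlier iteration blocks at most one of them. At least one of the $n+1$ indices is free. $\square$

**4.4. The attainable accuracy.** We can now prove (1.1).

**Theorem 4.4.** *There are absolute constants $c,C>0$ such that, for all $n\ge1$ and $0<\xi\le1/(320\sqrt n)$,*

$$c\,M\xi\sqrt{\frac n{\log(2n)}}\;\le\; R_\infty([0,1]^n)\;\le\; C\,M\xi\sqrt{\frac n{\log(2n)}} .$$

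*Moreover, if $\Omega$ has diameter $D$ and contains an $n$-dimensional ball of radius $r\ge160\xi$, then*

$$R_\infty(\Omega)\le CM\xi\Big(\sqrt{n/\log(2n)}+D/r\Big).$$

*Proof.* For the lower bound, use Theorem 3.6 with $d=n$ and $r=1/2$, together with (3.9). The restriction on $\xi$ ensures that $c_0\xi\sqrt{n/(2\log(2n))}\le1/2$.

For the upper bounds, combine Lemma 4.2, Proposition 4.3, and the values of $L$ in §4.1. The constant term in $\tau/\xi$ is absorbed because $n\ge\log(2n)$. $\square$

## 5. Variations and an example.

In §5.1 and §5.2 we take $\Omega=[0,1]^n$ and $\xi\le1/(320\sqrt n)$.

**5.1. Grids and the two-norm.** A *grid method* is a deterministic method whose stored points, on every run, lie in a product of $n$ $\xi$-separated subsets of $[0,1]$.

**Proposition 5.1.** *Up to absolute constants, the best guarantee for grid methods with the maximum-norm cache is $M\xi\sqrt n$, and $R_2([0,1]^n)$ is $M\xi$.*

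*Proof.* For the two-norm we have $\ell\le\sqrt n$, so Theorem 3.6 gives the lower bound. For a grid method, repeat the proof of Theorem 3.6 with $h(x)=\sum_ih_i(x_i)$. Here $h_i$ is given by Theorem 3.5 in dimension one, applied to the $i$th factor of the grid and the point $\hat x_i$. Then $h\in\mathcal F_1$ vanishes on the grid and $\|\nabla h(\hat x)\|\ge c_0\xi\sqrt n$. The lower bound follows from (3.8).

For the upper bounds, suppose that $f$ has been evaluated on a finite Euclidean $\delta$-net of the cube, with $\delta\le1/16$. Choose any $\tilde f\in\mathcal F_M$ that matches the data, and return a minimizer $\hat x$ of $\tilde f$ on the cube. With $\omega=\nabla(f-\tilde f)(\hat x)$, we have $\chi_f(\hat x)\le\|\omega\|$.

Consider the orthant of directions that point toward the farther bound in each coordinate. The vector $\omega$ is a difference of two vectors in this orthant with disjoint supports. Hence the orthant contains a unit vector $w$ with $|\omega^Tw|\ge\|\omega\|/\sqrt2$. Choose net points $y$ and $y'$ within $\delta$ of the feasible points $\hat x$ and $\hat x+8\delta w$, respectively. The function $f-\tilde f\in\mathcal F_{2M}$ vanishes at both, so

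$$3\delta\|\omega\|\le|\omega^T(y'-y)|\le M(\delta^2+81\delta^2).$$

Thus $\chi_f(\hat x)\le28M\delta$.

For the two-norm cache, use a maximal $\xi$-separated set, for which $\delta=\xi$. For a grid method, use the uniform grid with spacing $1/\lceil1/(2\xi)\rceil\in(\xi,2\xi]$, for which $\delta=\xi\sqrt n$. $\square$

**5.2. Randomized stencils.** Theorem 3.6 chooses the objective after the evaluated points are known. Random perturbations of the stencil defeat this. We use Spall's simultaneous perturbation estimate [18], spread over separated points.

**Proposition 5.2.** *There is a randomized method for the maximum-norm cache that, for every $f\in\mathcal F_M$ and every starting point $x_0\in[0,1]^n$, returns $\hat x$ with $\chi_f(\hat x)\le CM\xi$ with probability at least*

$$1-\Big(1+\frac{f(x_0)-\min_\Omega f}{M\xi^2}\Big)e^{-n}.$$

*Here $C$ is an absolute constant.*

*Proof.* Let $a$ range over the $N=n^4$ distinct vectors $2e_i+4e_j+8e_k+16e_l$. Draw independent uniform sign vectors $\varepsilon_a\in\{\pm1\}^n$. Put $\beta=1/(4\sqrt n)$ and $v_a=a+\beta(\mathbf 1+\varepsilon_a)$, where $\mathbf 1$ is the vector of ones. As in Lemma 4.2, the points $0$, $2e_i$, and $v_a$ form a stencil.

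For $\varphi\in\mathcal F_1$ with $\varphi(0)=0$, define

$$G^0_i=\tfrac12\varphi(2e_i),\qquad\psi(v)=\varphi(v)-v^TG^0,\qquad\zeta_a=\psi(v_a)\varepsilon_a/\beta,\qquad G=G^0+\frac1N\sum_a\zeta_a .$$

We have $\|\nabla\psi(0)\|\le\sqrt n$ and $\|v_a\|\le31$. Hence $|\psi(v_a)|\le512\sqrt n$ and $\|\zeta_a\|\le\Gamma:=2048n^{3/2}$.

Averaging the $i$th entry of $\zeta_a$ over the $i$th sign gives a difference quotient of $\psi$ along a segment of length $2\beta$ with endpoint $v_a$. This quotient is within $2\beta$ of $\partial_i\psi(v_a)$. Therefore

$$\|\mathbb E\zeta_a-\nabla\psi(0)\|\le2\beta\sqrt n+31\le32.$$

The random variable $\Phi=\|N^{-1}\sum_a(\zeta_a-\mathbb E\zeta_a)\|$ has mean at most $\Gamma/\sqrt N\le2048$. Changing one $\varepsilon_a$ changes it by at most $2\Gamma/N$. The bounded differences inequality [15] gives

$$\mathbb P(\Phi>\mathbb E\Phi+t)\le e^{-Nt^2/(2\Gamma^2)}.$$

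Taking $t=2048\sqrt2$ shows that $\|G-\nabla\varphi(0)\|\le5000$ with probability at least $1-e^{-n}$.

Run Algorithm 1 with $\theta=5000$ and $L=0$, drawing new signs after each execution of Step 2. The proof of Proposition 4.3 applies as long as the estimates are accurate. A union bound over the number of iterations stated there completes the proof. $\square$

On the cube, the functions $f_\pm$ in Theorem 3.6 vary by at most $Mn$, because $\|\nabla h(\hat x)\|\le1$. For objectives with this bound and $\xi=1/(320n)$, the failure probability in Proposition 5.2 tends to zero as $n$ grows. The restriction to deterministic methods in the lower bound is therefore necessary.

**5.3. An example for generating set search.** All the rates above are linear in $\xi$. Cached GSS need not achieve even this.

We recall the rules of [8, Algorithm 1], with every function value now supplied by the cache.

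- Each direction has its own step length $\Delta$. A trial step from the best point is shortened if this is needed for feasibility.
- A trial point succeeds if its value is below the best value and is more than $\alpha\Delta^2$ below the value of its parent. Here $\alpha>0$ is a parameter and $\Delta$ is the unshortened length.
- A failed trial from the current best point halves the step length of its direction. A success resets all step lengths to $\max\{\Delta,\Delta_{\min}\}$.
- The run ends when all step lengths are below $\Delta_{\rm tol}$.
- Each request is collected within $\eta$ iterations, unless it is discarded after a success.

We also allow trial points to be snapped onto constraints within Euclidean distance $\epsilon_{\rm snap}\le\xi$, as in [8, §4.3].

Let $d_1=(1,-1)^T/\sqrt2$ and $d_2=(1,1)^T/\sqrt2$, and write $\langle s,t\rangle$ for the point $sd_1+td_2$. Consider the problem

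$$\text{minimize } f(\langle s,t\rangle)=\alpha\Big(t+\tfrac12\big(s-\tfrac12\big)^2\Big)\quad\text{subject to}\quad0\le s\le1,\quad0\le t\le1.\tag{5.1}$$

We use the search directions $\{\pm d_1,\pm d_2\}$. They contain generators for every $\epsilon$-tangent cone of this square, as [8] requires.

**Proposition 5.3.** *Let $\xi\le16^{-(\eta+2)}$, $\Delta_{\rm tol}=2\xi$, and $\Delta_{\min}=2\Delta_{\rm tol}$. Apply GSS to (5.1) with the directions above, initial step length 1, an empty maximum-norm cache, and*

$$x_0=\big\langle\tfrac12+\sqrt\xi,\ \tfrac12+\tfrac54\xi\big\rangle.$$

*For every schedule with delay bound $\eta$, the method stops at a point $\hat x$ with $\chi_f(\hat x)\ge\frac\alpha2\sqrt\xi$.*

*Proof.* Put $s_0=\frac12+\sqrt\xi$ and $t_0=\frac54\xi$. Let $x'=\langle s_0,0\rangle$ and $\hat x=\langle s_0,t_0\rangle$.

The first trial along $-d_2$ is shortened to $x'$, which is stored. Its decrease $\alpha(\frac12+t_0)$ is less than $\alpha$, so it fails. The second trial along $-d_2$ has $\Delta=\frac12$ and equals $\hat x$. It is not snapped, since $t_0>\xi$. However, $\|\hat x-x'\|_\infty=t_0/\sqrt2<\xi$, so it receives the value $f(x')$. The decrease exceeds $\alpha/4$, and this trial succeeds by iteration $2\eta+1$ unless another direction succeeds first.

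Every trial from $x_0$ in another direction is answered by a point with $t\ge\frac12+t_0$. Its value is therefore at least $f(x_0)-\alpha\xi/2$. Through iteration $2\eta+1$ we have $\Delta^2\ge4^{-(2\eta+1)}\ge\xi$, so these trials fail. Thus $\hat x$ becomes the best point, with recorded value $f(x')=\alpha\xi/2$. Trials from $x_0$ that return later have larger values and also fail.

Now consider the trials from $\hat x$. Those along $-d_2$ are within $\xi$ of $x'$ in the maximum norm and are never stored. Every stored point other than $x'$ therefore has $t\ge t_0$. A trial with step length $\Delta$ is answered either by $x'$, which gives no decrease, or by a point $\langle s,t\rangle$ with

$$t\ge t_0,\qquad|s-s_0|\le\Delta+\epsilon_{\rm snap}+\sqrt2\,\xi\le\Delta+3\xi.$$

In the second case, convexity and the inequality $\sqrt\xi\,\Delta\le\xi/4+\Delta^2$ give

$$f(\langle s,t\rangle)-f(x')\ge\alpha\big(\tfrac54\xi-\sqrt\xi\,(\Delta+3\xi)\big)\ge\alpha\big(\xi-3\xi^{3/2}-\Delta^2\big)\ge-\alpha\Delta^2 .$$

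No further trial succeeds, so the method stops at $\hat x$. The feasible step $w=-d_1/2$ shows that $\chi_f(\hat x)\ge\alpha\sqrt\xi/2$. $\square$

The objective and constraints in (5.1) do not depend on $\xi$. Hence the $O(\Delta_{\rm tol})$ bound of [8, Theorem 3.10], which is stated for exact values, does not extend in general to the default cache tolerance. This remains true when snapping is used with the same tolerance.

## 6. Conclusions.

An approximate cache limits accuracy no matter how many evaluations are made. On the unit cube, for objectives with $M$-Lipschitz gradient and small $\xi$, the limit for deterministic methods with the maximum-norm comparison has order $M\xi\sqrt{n/\log(2n)}$. The dependence on $n$ disappears if the comparison uses the two-norm. It also disappears if the method is randomized and the failure probability in Proposition 5.2 is accepted.

Two questions remain. First, our absolute constants are far apart, so the results describe growth with $n$ and do not supply a numerical choice of $\xi$ for a small problem. Second, the bounds in Theorems 3.6 and 4.4 need not match on thin polyhedra, and our upper bound requires a nonempty interior. Determining the attainable accuracy for each system of linear constraints is open.
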